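\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}

\title{A short proof of the Berry--Esseen bound for\\
stochastic approximation with Markovian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Qin and Zhang proved a Berry--Esseen bound of order $n^{-\alpha/2}$ for
the bias-corrected Polyak--Ruppert average of a scalar linear recursion with
Markovian coefficients and step sizes of order $k^{-\alpha}$, $1/2<\alpha<1$.
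Their argument applies Stein's method to a resampled block of the Markov path.
We give a short, elementary proof by a Lindeberg telescoping sum, in which the
smoothing variance is the conditional variance of the noise still to come. The
proof needs no coupling and uses only the second moment of the iterates. It
gives the same rate, uniformly in the initial distribution, and lowers the
moment assumption on the coefficients from order four to order $2+\alpha$.
\end{abstract}

\noindent\textbf{MSC:} Primary 60F05, 60J10; secondary 62L20.\\
\textbf{Keywords:} Berry--Esseen bound, stochastic approximation,
Polyak--Ruppert averaging, Markov chain, Lindeberg's method.

\section{Introduction}\label{sec:intro}

Stochastic approximation, which goes back to \citet{RM}, solves an equation
$\int F(\theta,x)\,\pi(dx)=0$ by making one small correction to the current
estimate after each observation. Averaging the successive estimates, as
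proposed by \citet{Ru} and \citet{PJ}, gives an asymptotically normal
estimator. For statistical inference one wants to know the accuracy of this
normal approximation. In applications such as temporal difference learning,
the observations come from a Markov chain $(X_k)$, and $\pi$ is its invariant
law.

We study the scalar linear recursion with a deterministic initial value
$\theta_0$,
\begin{equation}\label{eq:rec}
\theta_k=\theta_{k-1}-\epsilon_k\{a(X_k)\theta_{k-1}-b(X_k)\},
\qquad \epsilon_k=\epsilon_0k^{-\alpha},\qquad k\ge1,
\end{equation}
where $\epsilon_0>0$ and $\alpha\in(1/2,1)$, and its average
$\bar\theta_n=n^{-1}\sum_{k=1}^n\theta_k$.

For bounded independent coefficients, \citet{B25} obtained the rate
$n^{-\alpha/2}$ when the Gaussian law has the finite-sample covariance, and
\citet{B26} improved it to $n^{-1/2}$. For Markovian observations,
\citet{SSMN} and \citet{WWR} obtained $n^{-1/4}$ up to logarithmic factors.
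\citet{CQZ} showed that the average of \eqref{eq:rec} has an explicit bias of
order $n^{-\alpha}$, and that the Kolmogorov distance to the normal law is
$O(n^{-\alpha/2})$ once this bias is subtracted. To our knowledge, theirs is
the only earlier proof of that theorem. It starts from a general
Berry--Esseen inequality for exchangeable pairs. To apply the inequality, they
resample blocks of the path from Markov bridge laws, estimate covariances of
block statistics, bound the fourth moments of the iterates, and follow the
effect of a resampled block through all later iterations.

The proof given here needs none of these steps. The only result it quotes is
the convergence of an aperiodic positive Harris chain to its invariant law. We
write the statistic as the last value of an adapted process $Z_k$, and estimate
the increments in $k$ of $\E\,\Phi((z-Z_k)/\sqrt{V_k})$ by Taylor's formula.
Here $\Phi$ is the standard normal distribution function and $V_k$ is a
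suitable random variance.

This scheme is classical. Bounding the error of a Lindeberg sum in terms of the
unknown distance itself is due to \citet{Be}; the idea was developed for
martingales by \citet{Bo} and for mixing sequences by \citet{Ri}. The form
closest to ours is that of \citet{GH} and \citet{Fa}, and \citet{Re} identified
the rate $n^{-\alpha/2}$ for martingales with constant conditional variances
and bounded conditional moments of order $2+\alpha$. For bounds that take
account of how the conditional variances depend on the past, see \citet{RR}.
Our choice of $V_k$ plays the role of a second Poisson equation for the
conditional variance, which is used, for example, in the Wasserstein bound of
\citet{Se}. Martingale approximation and perturbed Lyapunov functions are also
standard \citep{Go,BMP,KY}. The bias term, and the summation by parts that
exposes it, are taken from \citet{CQZ}. Our contribution is to arrange the
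Lindeberg sum so that it absorbs the Markov dependence and the multiplicative
noise together, with no logarithmic loss.

Section~\ref{sec:main} states the theorem and its corollary, and
Section~\ref{sec:proofs} proves them. Four elementary lemmas are proved in
Appendix~\ref{app}.

\section{Main results}\label{sec:main}

Throughout, $(X_k)_{k\ge0}$ is a Markov chain on a standard Borel space
$(S,\mathcal S)$, with kernel $P$, invariant probability $\pi$ and arbitrary
initial law $\nu$. We write $\pi(f)=\int f\,d\pi$.

\begin{assumption}\label{ass:chain}
The chain is aperiodic and positive Harris recurrent. For some $K<\infty$, we
have $P(x,A)\le K\pi(A)$ for all $x\in S$ and $A\in\mathcal S$.
\end{assumption}

\begin{assumption}\label{ass:mom}
The functions $a,b:S\to\mathbb R$ belong to $L^{2+\alpha}(\pi)$, and
$\bar a=\pi(a)>0$.
\end{assumption}

Put $\theta^*=\pi(b)/\bar a$, $h=a-\bar a$ and $\delta=a\theta^*-b$, so that
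$\pi(h)=\pi(\delta)=0$. The averaging weights, which depend on $n$, are
\[
q_k=\epsilon_k\sum_{j=k}^n\prod_{i=k+1}^j(1-\bar a\epsilon_i)
\quad(1\le k\le n),\qquad q_k=0\quad(k>n).
\]
The long-run variance and the finite-sample variance are
\[
\Gamma=\pi(\delta^2)+2\sum_{t\ge1}\pi(\delta P^t\delta),\qquad
\widetilde\sigma_n^2=\frac1n\sum_{k=1}^nq_k^2\,\pi(\delta^2)
+\frac2n\sum_{1\le k<j\le n}q_kq_j\,\pi(\delta P^{j-k}\delta),
\]
and the bias correction $\beta_n$ is given by
\[
\kappa=\sum_{t\ge1}\pi(\delta P^th),\qquad
A_n=\sum_{k=1}^{n-1}q_k\epsilon_k,\qquad \beta_n=\frac{\kappa A_n}{n}.
\]
Both series converge by Lemma~\ref{lem:mix} below.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:chain} and~\ref{ass:mom} hold, and let $\Gamma>0$.
For some constants $C$ and $n_0$ that depend on neither $n$ nor $\nu$,
\[
\sup_{z\in\mathbb R}\bigg|\Pp\bigg(
\frac{\sqrt n(\bar\theta_n-\theta^*-\beta_n)}{\widetilde\sigma_n}\le z\bigg)
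-\Phi(z)\bigg|\le Cn^{-\alpha/2},\qquad n\ge n_0.
\]
\end{theorem}

\begin{remark}
Theorem~2.1 of \citet{CQZ} is this statement under the stronger assumption
$a,b\in L^4(\pi)$. We do not claim that the rate is optimal.
\end{remark}

Their corollary on the uncorrected average also holds under the weaker moment
assumption.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, the distance
\[
\sup_{z\in\mathbb R}
\big|\Pp\big(\sqrt n(\bar\theta_n-\theta^*)/\widetilde\sigma_n\le z\big)
-\Phi(z)\big|
\]
is $O(n^{-\alpha/2})$ if $\kappa=0$. If $\kappa\ne0$, it is asymptotic to
$|\kappa|\epsilon_0\,n^{1/2-\alpha}/\{(1-\alpha)\sqrt{2\pi\Gamma}\}$.
\end{corollary}

\section{Proofs of main results}\label{sec:proofs}

The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$,
are deterministic. They may depend on $P,a,b,\alpha,\epsilon_0,\theta_0$, but
not on $n$, $k$, $z$ or $\nu$. We assume that $n$ exceeds a constant of the
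same kind. Write $\Delta_k=\theta_k-\theta^*$, and let $\E_k$ denote
conditional expectation given $X_0,\dots,X_k$.

\subsection{Main idea of the proof of Theorem~\ref{thm:main}}

We shall write $n(\bar\theta_n-\theta^*-\beta_n)=Z_n$, where
\begin{equation}\label{eq:Z}
Z_k=Z_0+\sum_{j=1}^k(y_j+u_j+r_j),\qquad 0\le k\le n.
\end{equation}
The $y_j$ are martingale differences that carry the additive noise. The $u_j$
are martingale differences that are smaller by a factor of about
$\epsilon_j^{1/2}$, and the $r_j$ are of order $\epsilon_j^{3/2}$. Set
\begin{equation}\label{eq:V}
H(s,\tau)=\Phi(s/\sqrt\tau),\qquad
V_k=n^{1-\alpha}+\sum_{j=k+1}^n\E_ky_j^2,\qquad
\sigma^2=n\widetilde\sigma_n^2,
\end{equation}
and
\begin{equation}\label{eq:D}
F_k(z)=\E H(z-Z_k,V_k),\qquad
D=\max_{0\le k\le n}\sup_{z\in\mathbb R}|F_k(z)-\Phi(z/\sigma)|.
\end{equation}
The function $F_0$ is almost Gaussian, and $F_n$ is a slightly smoothed version
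of the distribution function of $Z_n$.

Three observations control $F_k-F_{k-1}$. First, $y_k^2+V_k-V_{k-1}$ is a
martingale difference and $H$ solves the heat equation, so the main Taylor
terms have mean zero although the conditional variances are random. Second,
since $D$ is a maximum over all times, it directly bounds the probability that
$Z_k$ is near $z$, which is where the Taylor remainder is largest. Third, the
cross term $y_ku_k$ can be split between the other remainder terms by the
arithmetic--geometric mean inequality. Thus we need only the second moment of
$u_k$, and nothing about how $u_k$ depends on the past. The outcome is the
inequality $D\le D/2+Cn^{-\alpha/2}$.

\subsection{Preliminary lemmas}

The first three lemmas are standard estimates for the chain, the weights and
the iterates, and have counterparts in \citet{CQZ}. All four lemmas are proved
in Appendix~\ref{app}.

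\begin{lemma}\label{lem:mix}
There is $\rho\in(0,1)$ such that
$\sup_x|P^tf(x)-\pi(f)|\le C\rho^t\pi(|f|)$ for all $f\in L^1(\pi)$ and
$t\ge1$.
\end{lemma}

For $f\in\{h,\delta\}$, put $v_f=\sum_{t\ge1}P^tf$ and $g_f=f+v_f$. By the
lemma, $v_f$ is bounded, $g_f\in L^{2+\alpha}(\pi)$ and $Pg_f=v_f$. Also
$\kappa=\pi(\delta v_h)$. For $g\in L^p(\pi)$, $p\ge1$, define
$M_k(g)=g(X_k)-Pg(X_{k-1})$. Assumption~\ref{ass:chain} gives
\begin{equation}\label{eq:M}
\E_{k-1}M_k(g)=0,\qquad \E_{k-1}|g(X_k)|^p\le K\pi(|g|^p),\qquad
\E_{k-1}|M_k(g)|^p\le2^pK\pi(|g|^p).
\end{equation}

\begin{lemma}\label{lem:q}
For $k\ge1$ and $t\ge0$, we have $|q_k|\le C$ and
$|q_{k+t}-q_k|\le Ct\epsilon_k$. For each $\eta>0$ there is $k_\eta$,
independent of $n$, such that
\begin{equation}\label{eq:q}
1-e^{-\bar a\epsilon_n(n-k)}\le\bar aq_k\le1+\eta,\qquad k_\eta\le k\le n.
\end{equation}
In particular, $q_k\ge c$ for $n/2\le k\le n-n^\alpha$.
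\end{lemma}

\begin{lemma}\label{lem:mse}
For $k\ge1$, we have $\E\Delta_{k-1}^2\le C\epsilon_k$.
\end{lemma}

The last lemma is Taylor's formula for $H$; compare the one-variable estimate
in \citet[Section~3.1]{Fa}.

\begin{lemma}\label{lem:taylor}
Let $s,y,u,w\in\mathbb R$, $\tau\ge1$ and $\tau+w>0$, and put
$R=(s^2+\tau)^{1/2}$. With $H$ and its partial derivatives $H_s,H_{ss}$
evaluated at $(s,\tau)$,
\begin{multline*}
\big|H(s+y+u,\tau+w)-H-(y+u)H_s-\tfrac12(y^2+w)H_{ss}\big|\\
\le C\bigg\{\frac{y^2+|y|^{2+\alpha}+|w|^{1+\alpha/2}}{R^{2+\alpha}}
+\frac{u^2}{R^{2-\alpha}}\bigg\}.
\end{multline*}
\end{lemma}

\subsection{Proof of the main theorem}

We measure the increments and the remaining variance on the deterministic
scales
\[
d_k=q_k^2+\epsilon_k,\qquad
\lambda_k=\Big(n^{1-\alpha}+\sum_{j=k+1}^nd_j\Big)^{1/2}.
\]
By Lemma~\ref{lem:q}, $d_k\le C$ and
\begin{equation}\label{eq:lambda}
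\lambda_k^2\asymp n\quad(0\le k\le n/2),\qquad
\lambda_k^2\ge c\{1+(n-n^\alpha-k)_+\}\quad(n/2<k\le n).
\end{equation}

\medskip\noindent\emph{Step 1: the decomposition.}
We construct an adapted process \eqref{eq:Z} with
$Z_n=n(\bar\theta_n-\theta^*-\beta_n)$, $\E_{k-1}y_k=\E_{k-1}u_k=0$, and
\begin{equation}\label{eq:sizes}
|Z_0|\le C,\qquad \E_{k-1}\big(y_k^2+|y_k|^{2+\alpha}\big)\le Cd_k,\qquad
\E u_k^2\le Cd_k\epsilon_k,\qquad \E|r_k|\le C\epsilon_k^{3/2}.
\end{equation}
The recursion \eqref{eq:rec} reads
$\Delta_k=(1-\bar a\epsilon_k)\Delta_{k-1}
-\epsilon_k\{\delta(X_k)+h(X_k)\Delta_{k-1}\}$. Iterating it and summing over
$k$ gives
\[
\sum_{k=1}^n\Delta_k=(\epsilon_1^{-1}-\bar a)q_1\Delta_0
-\sum_{k=1}^nq_k\delta(X_k)-\sum_{k=1}^nq_k\Delta_{k-1}h(X_k).
\]
Since $h(X_k)=M_k(g_h)+v_h(X_{k-1})-v_h(X_k)$ and $q_{n+1}=0$, summation by
parts gives
\begin{align*}
-\sum_{k=1}^nq_k\Delta_{k-1}h(X_k)
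={}&-q_1\Delta_0v_h(X_0)-\sum_{k=1}^nq_k\Delta_{k-1}M_k(g_h)\\
&+\sum_{k=1}^n(q_k\Delta_{k-1}-q_{k+1}\Delta_k)v_h(X_k).
\end{align*}
By the recursion, the $k$th term of the last sum equals
$q_k\epsilon_k(\delta v_h)(X_k)+r_k$, where
\[
r_k=\{(q_k-q_{k+1})\Delta_k+q_k\epsilon_ka(X_k)\Delta_{k-1}\}\,v_h(X_k).
\]
Subtract $n\beta_n=\kappa A_n$. The terms that do not involve the iterates then
add up to $\kappa q_n\epsilon_n+\sum_{k=1}^nf_k(X_k)$, where
\[
f_k=-q_k\delta+q_k\epsilon_k(\delta v_h-\kappa),\qquad \pi(f_k)=0.
\]
Let $G_k=\sum_{t\ge0}P^tf_{k+t}$. Then $f_k=G_k-PG_{k+1}$ and $G_{n+1}=0$, so
\[
\sum_{k=1}^nf_k(X_k)=PG_1(X_0)+\sum_{k=1}^nM_k(G_k).
\]
This proves the decomposition, with
\begin{gather*}
Z_0=\{\epsilon_1^{-1}-\bar a-v_h(X_0)\}q_1\Delta_0+\kappa q_n\epsilon_n
+PG_1(X_0),\\
y_k=-q_kM_k(g_\delta),\qquad
u_k=M_k(G_k+q_kg_\delta)-q_k\Delta_{k-1}M_k(g_h).
\end{gather*}
By Lemma~\ref{lem:q}, the centered function $f_{k+t}+q_k\delta$ has
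$L^2(\pi)$ norm at most $C(1+t)\epsilon_k$. Hence, by Lemma~\ref{lem:mix},
$G_k+q_kg_\delta=\sum_{t\ge0}P^t(f_{k+t}+q_k\delta)$ has $L^2(\pi)$ norm at
most $C\epsilon_k$. Lemma~\ref{lem:mix} also gives $\sup_x|PG_1(x)|\le C$. Now
\eqref{eq:sizes} follows from \eqref{eq:M} and Lemmas~\ref{lem:q}
and~\ref{lem:mse}.

\medskip\noindent\emph{Step 2: the variance.}
Define $V_k$, $F_k$ and $D$ by \eqref{eq:V} and \eqref{eq:D}, and let
$w_k=V_k-V_{k-1}$. We claim that
\begin{equation}\label{eq:var}
\E_{k-1}(y_k^2+w_k)=0,\qquad |w_k|\le Cd_k,\qquad V_k\asymp\lambda_k^2,\qquad
|V_0-\sigma^2|\le Cn^{1-\alpha}.
\end{equation}
The first relation is the tower property. Next,
$\E_{j-1}y_j^2=q_j^2\gamma(X_{j-1})$, where $\gamma=P(g_\delta^2)-v_\delta^2$
is bounded and $\pi(\gamma)=\pi(\delta^2+2\delta v_\delta)=\Gamma$. Thus
$|\E_ky_j^2-\Gamma q_j^2|\le C\rho^{j-k}q_j^2$ for $j>k$, by
Lemma~\ref{lem:mix}. Since $q_{k+t}^2\le q_k^2+Ct\epsilon_k$, it follows that
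\[
|w_k|\le C\sum_{t\ge0}\rho^tq_{k+t}^2\le Cd_k,\qquad
V_k=n^{1-\alpha}+\Gamma\sum_{j>k}q_j^2+O(1).
\]
As $\Gamma>0$ and $\sum_{j=1}^n\epsilon_j\le Cn^{1-\alpha}$, we get
$V_k\asymp\lambda_k^2$. The last relation in \eqref{eq:var} follows from
\[
\Big|\sigma^2-\Gamma\sum_{k=1}^nq_k^2\Big|
=2\Big|\sum_{k=1}^n\sum_{t\ge1}q_k(q_{k+t}-q_k)\,\pi(\delta P^t\delta)\Big|
\le C\sum_{k=1}^n\epsilon_k.
\]
In particular, $\sigma^2\asymp V_0\asymp n$. Since $|H_s|\le\tau^{-1/2}$,
$|H_\tau|\le\tau^{-1}$ and $|Z_0|\le C$, we obtain
\begin{equation}\label{eq:start}
\sup_z|F_0(z)-\Phi(z/\sigma)|\le C(n^{-1/2}+n^{-\alpha})\le Cn^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: a concentration bound.}
For $x\in\mathbb R$, the difference
$H(x+\lambda_k-Z_k,V_k)-H(x-\lambda_k-Z_k,V_k)$ is nonnegative. When
$|Z_k-x|\le\lambda_k$, it is at least
$\Phi(\lambda_k/\sqrt{V_k})-\Phi(0)\ge c$. Taking expectations,
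\[
c\,\Pp(|Z_k-x|\le\lambda_k)\le F_k(x+\lambda_k)-F_k(x-\lambda_k)
\le2D+\lambda_k/\sigma .
\]
Fix $z\in\mathbb R$ and put $R_k=\{(z-Z_k)^2+V_k\}^{1/2}$. The events
$\{|Z_k-z-2j\lambda_k|\le\lambda_k\}$, $j\in\mathbb Z$, cover the sample
space, and $R_k^2\ge c\lambda_k^2(1+j^2)$ on the $j$th of them. Summing over
$j$ gives
\begin{equation}\label{eq:conc}
\lambda_k^2\,\E R_k^{-2}\le C(D+\lambda_k/\sqrt n),\qquad 0\le k\le n.
\end{equation}

\medskip\noindent\emph{Step 4: the Lindeberg sum.}
Deleting $r_k$ from $Z_k$ changes $H(z-Z_k,V_k)$ by at most
$C|r_k|/\lambda_k$. After this deletion, apply Lemma~\ref{lem:taylor} with
\[
(s,\tau)=(z-Z_{k-1},V_{k-1}),\qquad (y,u,w)=(-y_k,-u_k,w_k).
\]
The coefficients $H_s$ and $H_{ss}$ are bounded functions of
$X_0,\dots,X_{k-1}$, while $y_k+u_k$ and $y_k^2+w_k$ are martingale
differences. So both Taylor terms have mean zero. By \eqref{eq:sizes} and
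\eqref{eq:var}, and since $R_{k-1}\ge c\lambda_{k-1}$ and $d_k\le C$,
\[
|F_k(z)-F_{k-1}(z)|\le C\bigg\{
\frac{d_k}{\lambda_{k-1}^{\alpha}}\,\E R_{k-1}^{-2}
+\frac{d_k\epsilon_k}{\lambda_{k-1}^{2-\alpha}}
+\frac{\epsilon_k^{3/2}}{\lambda_k}\bigg\}.
\]
Insert \eqref{eq:conc}, sum over $k$, and use \eqref{eq:start}. The resulting
bound holds for every $z$ and every partial sum, so
\begin{equation}\label{eq:self}
D\le C\big(n^{-1/2}+DJ_1+n^{-1/2}J_2+J_3+J_4\big),
\end{equation}
where
\[
J_1=\sum_{k=1}^n\frac{d_k}{\lambda_{k-1}^{2+\alpha}},\qquad
J_2=\sum_{k=1}^n\frac{d_k}{\lambda_{k-1}^{1+\alpha}},\qquad
J_3=\sum_{k=1}^n\frac{d_k\epsilon_k}{\lambda_{k-1}^{2-\alpha}},\qquad
J_4=\sum_{k=1}^n\frac{\epsilon_k^{3/2}}{\lambda_k}.
\]
Because $d_k=\lambda_{k-1}^2-\lambda_k^2$, we have
$\sum_kd_k\lambda_{k-1}^{-p}\le\int_{\lambda_n^2}^{\lambda_0^2}x^{-p/2}\,dx$
for every $p>0$. Therefore
\[
J_1\le C\lambda_n^{-\alpha}=Cn^{-\alpha(1-\alpha)/2},\qquad
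J_2\le C\lambda_0^{1-\alpha}\le Cn^{(1-\alpha)/2}.
\]
Split the other two sums at $n/2$ and use \eqref{eq:lambda}. With the same
integral bound, and with $\epsilon_k^{3/2}\le Ck^{-(1+\alpha)/2}$, this gives
\begin{align*}
J_3&\le Cn^{\alpha/2-1}\sum_{k\le n/2}k^{-\alpha}+Cn^{-\alpha}\lambda_0^\alpha
\le Cn^{-\alpha/2},\\
J_4&\le Cn^{-1/2}\sum_{k\le n/2}k^{-(1+\alpha)/2}
+Cn^{-3\alpha/2}(n^\alpha+\sqrt n)\le Cn^{-\alpha/2}.
\end{align*}
For large $n$, \eqref{eq:self} thus yields $D\le D/2+Cn^{-\alpha/2}$. Since $D$
is finite, $D\le Cn^{-\alpha/2}$.

It remains to remove the smoothing. We have $V_n=\lambda_n^2=n^{1-\alpha}$ and
$\Phi(-|x|)\le(1+x^2)^{-1}$, so
\[
\big|\mathbf 1_{\{Z_n\le z\}}-H(z-Z_n,V_n)\big|
=\Phi(-|z-Z_n|/\lambda_n)\le\lambda_n^2R_n^{-2}.
\]
By \eqref{eq:conc} with $k=n$,
\[
|\Pp(Z_n\le z)-\Phi(z/\sigma)|\le D+C(D+n^{-\alpha/2})\le Cn^{-\alpha/2}.
\]
As $Z_n/\sigma=\sqrt n(\bar\theta_n-\theta^*-\beta_n)/\widetilde\sigma_n$,
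Theorem~\ref{thm:main} is proved.\qed

\subsection{Proof of Corollary~\ref{cor}}

We compare with a shifted normal law, as in \citet{CQZ}. The uncorrected
statistic exceeds the corrected one by $\mu_n=\kappa A_n/\sigma$. By
Theorem~\ref{thm:main}, the distance in the corollary is within
$Cn^{-\alpha/2}$ of
\[
\sup_z|\Phi(z-\mu_n)-\Phi(z)|=2\Phi(|\mu_n|/2)-1.
\]
This settles the case $\kappa=0$. By Lemma~\ref{lem:q}, the weights are bounded
and converge to $1/\bar a$ uniformly on $\eta n\le k\le(1-\eta)n$, for each
$\eta\in(0,1/2)$. Hence
$A_n\sim\epsilon_0n^{1-\alpha}/\{\bar a(1-\alpha)\}$, and Step~2 gives
$\sigma^2\sim n\Gamma/\bar a^2$. If $\kappa\ne0$, then
\[
2\Phi(|\mu_n|/2)-1\sim\frac{|\mu_n|}{\sqrt{2\pi}}
\sim\frac{|\kappa|\epsilon_0}{(1-\alpha)\sqrt{2\pi\Gamma}}\,n^{1/2-\alpha}.
\]
The claim follows because $n^{-\alpha/2}=o(n^{1/2-\alpha})$.\qed

\appendix
\section{Proofs of the preliminary lemmas}\label{app}

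\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $\|\cdot\|$ be the total variation norm. For an aperiodic positive Harris
chain, $\|P^t(y,\cdot)-\pi\|\to0$ for every $y\in S$
\citep[Theorem~13.3.3]{MT}. By Assumption~\ref{ass:chain} and dominated
convergence,
\[
\sup_x\|P^{t+1}(x,\cdot)-\pi\|\le K\int_S\|P^t(y,\cdot)-\pi\|\,\pi(dy)
\longrightarrow0.
\]
Consider the operator $Qf=Pf-\pi(f)$ on bounded measurable functions with the
supremum norm. Since $Q^tf=P^tf-\pi(f)$ for $t\ge1$, some power of $Q$ has norm
less than one. Hence $Q^t$ has norm at most $C\rho^t$ for some $\rho\in(0,1)$.
For $f\in L^1(\pi)$, the function $Pf-\pi(f)$ is bounded by $(K+1)\pi(|f|)$,
and $Q^{t-1}$ maps it to $P^tf-\pi(f)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:q}]
The definition of the weights gives
\begin{equation}\label{eq:back}
q_k=\epsilon_k+c_kq_{k+1}\quad(1\le k\le n),\qquad
c_k=\epsilon_k/\epsilon_{k+1}-\bar a\epsilon_k.
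\end{equation}
Since $0\le\epsilon_k/\epsilon_{k+1}-1\le1/k=o(\epsilon_k)$, there is $k_\eta$
such that
\[
0\le1-\bar a\epsilon_k\le c_k\le1-\frac{\bar a\epsilon_k}{1+\eta},
\qquad k\ge k_\eta.
\]
Backward induction from $q_{n+1}=0$ now gives
$1-\prod_{j=k}^n(1-\bar a\epsilon_j)\le\bar aq_k\le1+\eta$ for
$k_\eta\le k\le n$, which implies \eqref{eq:q}. Take $\eta=1$ and apply
\eqref{eq:back} to the fixed number of smaller indices; this gives
$|q_k|\le C$ for all $k$. Finally, $|c_k-1|\le C\epsilon_k$, so
$|q_{k+1}-q_k|\le C\epsilon_k$ for $k\le n$, and this is trivial for $k>n$.
Summing over $t$ consecutive indices gives the bound on $|q_{k+t}-q_k|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mse}]
Write $\Delta=\Delta_{k-1}$ and
$\xi=\Delta_k-\Delta=-\epsilon_k\{a(X_k)\Delta+\delta(X_k)\}$. By
\eqref{eq:M}, $\E_{k-1}\xi^2\le C\epsilon_k^2(1+\Delta^2)$. In particular, for
each fixed $k$, $\E\Delta_k^2$ is bounded uniformly in $\nu$. Define
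\[
L_k=\Delta_k^2-2\epsilon_{k+1}\{\Delta_k^2v_h(X_k)+\Delta_kv_\delta(X_k)\},
\qquad k\ge0.
\]
Since $v_h$ and $v_\delta$ are bounded,
\begin{equation}\label{eq:L}
|L_{k-1}-\Delta^2|\le C\epsilon_k(1+\Delta^2).
\end{equation}
Substitute $\Delta_k=\Delta+\xi$ in $L_k$, and use
$\epsilon_k-\epsilon_{k+1}=o(\epsilon_k^2)$ and $a+v_h=\bar a+g_h$. This gives
\[
L_k\le\Delta^2-2\epsilon_k\{\bar a\Delta^2+\Delta^2g_h(X_k)
+\Delta g_\delta(X_k)\}+C\{\xi^2+\epsilon_k^2(1+\Delta^2)\}.
\]
As $Pg_h=v_h$ and $Pg_\delta=v_\delta$, we obtain
\[
\E_{k-1}L_k\le L_{k-1}-2\bar a\epsilon_k\Delta^2+C\epsilon_k^2(1+\Delta^2)
\le(1-\bar a\epsilon_k)L_{k-1}+C_1\epsilon_k^2,
\]
where the second inequality follows from \eqref{eq:L} for all $k$ beyond some
constant $k_0$. Enlarge $k_0$ so that $\bar a\epsilon_k\le1$ and
$\epsilon_k-\epsilon_{k+1}\le\bar a\epsilon_k^2/2$ for $k\ge k_0$. Choose
$B\ge2C_1/\bar a$, independent of $\nu$, with
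$\E L_{k_0-1}\le B\epsilon_{k_0}$. If $k\ge k_0$ and
$\E L_{k-1}\le B\epsilon_k$, then
\[
\E L_k\le B(\epsilon_k-\bar a\epsilon_k^2/2)\le B\epsilon_{k+1}.
\]
So $\E L_{k-1}\le B\epsilon_k$ for all $k\ge k_0$. By \eqref{eq:L},
$\Delta_{k-1}^2\le2L_{k-1}+C\epsilon_k$ for large $k$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Call the left side $T$. We first show that, for every $\tau>0$,
\begin{equation}\label{eq:hom}
T\le C\bigg\{\frac{|y|^{2+\alpha}+|w|^{1+\alpha/2}}{R^{2+\alpha}}
+\frac{|yu|+u^2}{R^2}\bigg\}.
\end{equation}
Neither side changes when $s,y,u$ are multiplied by $t>0$ and $\tau,w$ by
$t^2$, so we may assume $R=1$. Each partial derivative of $H$ of positive order
is a linear combination of functions $s^i\tau^{-j/2}e^{-s^2/(2\tau)}$ with
$i,j\ge0$. It is therefore bounded on
\[
U=\{(s,\tau):\tau>0,\ 1/2\le s^2+\tau\le2\},
\]
because $\tau\ge1/4$ or $s^2\ge1/4$ at each point of $U$. Let
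$m=\max(|y|,|u|,|w|^{1/2})$.

If $m\le1/10$, the segment from $(s,\tau)$ to $(s+y+u,\tau+w)$ lies in $U$, and
Taylor's formula gives
\[
H(s+y+u,\tau+w)=H+(y+u)H_s+wH_\tau+\tfrac12(y+u)^2H_{ss}+O(m^3).
\]
Since $H_\tau=H_{ss}/2$, we get $T\le C(m^3+|yu|+u^2)$. If $m>1/10$, bounding
each term of $T$ separately gives $T\le C(1+m+m^2)\le C\min(m^2,m^3)$. In both
cases \eqref{eq:hom} follows, because
\[
\min(m^2,m^3)\le|y|^{2+\alpha}+|w|^{1+\alpha/2}+u^2.
\]

Finally, $|yu|R^{-2}\le y^2R^{-2-\alpha}+u^2R^{-2+\alpha}$ by the
arithmetic--geometric mean inequality, and $R^{-2}\le R^{-2+\alpha}$ when
$\tau\ge1$. Inserting these two bounds in \eqref{eq:hom} proves the lemma.
\end{proof}

\end{document}
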